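# Optimal Unified Screening Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing risks tie screening programs together, because a year of life is saved only if every disease that threatens it is caught in time. Narter et al. (2025) formalized this problem and characterized which of two fixed programs should be activated. We optimize the programs themselves: whom to refer, when to discharge and when to diagnose. For any number of arbitrarily dependent diseases with given test schedules, we prove that this is exactly a minimum cut problem in a network with three layers. Consequently, there is a way of dividing each life-year among the diseases under which the unified problem separates into single-disease problems without loss. The small depth of the network also yields an approximation scheme that needs only a patient simulator, respects budget and false positive constraints, and is polynomial in both the number of diseases and the horizon. Finally, constant-error approximation becomes PSPACE-hard if one program's actions can change what another observes, or if a diagnosis can itself be a competing cause of death.

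## 1. Introduction

Screening guidelines are usually written one disease at a time, although the value of each depends on the others. Designing them together looks much harder. A joint dynamic program has a state space exponential in the number of diseases, and it does not directly apply when the programs see different parts of the patient's record.

For instance, suppose that two lethal conditions tend to occur together. If neither is screened, adding either program alone saves few lives, so improving one guideline at a time may never begin. If each program is instead credited with every life it helps to save, the same years are counted twice. Is there a correct way to assign the credit, and can the best joint design be computed?

In this paper, we answer both questions for programs that follow given test schedules and may discharge or diagnose at any time. The starting point is a relation among three patients whom a program cannot yet tell apart. If it diagnoses the first in time but does not order the next test for the second, then it must already have diagnosed the third. Every policy therefore gives up a life-year, pays for a test, or incurs the harm of a diagnosis. We show that conflicts of this kind, and the analogous ones at a deadline, are the only obstacles. This gives four results.

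- **Exact solution.** The optimal loss is the capacity of a minimum cut in a three-layer network (Theorem 4.1).
- **Exact decomposition.** A maximum flow assigns the credit so that single-disease analyses recover the unified optimum (Theorem 4.2).
- **Computation from a simulator.** Although the network is typically exponentially large, a near-optimal policy can be run in polynomial time for every fixed accuracy (Theorem 4.5).
- **Limits.** Two natural extensions of the model are PSPACE-hard to approximate (Proposition 4.6).

## 2. Related Work

Narter et al. (2025) posed the joint screening and diagnosis problem and studied its restriction to referral decisions. Their characterization covers two independent diseases with uniformly distributed risks, under shape assumptions that they check numerically. Cevik et al. (2018) optimize a single program under resource limits, and Hajjar & Alagoz (2023) optimize screening for an index disease in the presence of a chronic condition. The complementarity of health investments under competing risks was studied by Dow et al. (1999). The use of minimum cuts for static selection problems with complementarities goes back to Rhys (1970).

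Programs with separate observations and a common loss form a decentralized Wald problem. Teneketzis & Ho (1987) derive coupled threshold equations for it, and Cui & Mahajan (2015) search for thresholds by iterative and nonconvex methods. Decentralized detection with general losses is NP-hard (Tsitsiklis & Athans, 1985). With common observations, multiple stopping reduces to nested single stopping problems, with one level of nesting per stopping time (Kobylanski et al., 2011).

The closest algorithmic work uses the same kind of simulator as ours. Chen & Goldberg (2018) view one stopping time as a cut in a tree and give an approximation scheme polynomial in the horizon. Chen (2021) extends this to a constant number of stops and, by a flow method, to the value of online bipartite independent set. Cetin et al. (2025) give policies for online packing with sparse columns and for bounded-degree bipartite independent set, with error proportional to the horizon. These works have a single decision-maker with a single information stream. We allow any number of programs with different information, and one outcome may depend on all of them.

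Our local algorithm follows Hopcroft & Karp (1973), Nguyen & Onak (2008) and Yoshida et al. (2009). Feige et al. (2015) earlier converted local matchings into bipartite vertex covers in order to compute robust inference rules. The new steps here are the three-layer representation, its consequences for screening, and the passage from a simulator to a bounded-degree network and back to a sequential policy. Table 1 summarizes the comparison.

*Table 1: Comparison with the closest works.*

| Reference | Decisions optimized | Separate information | Result |
|---|---|---|---|
| Narter et al. (2025) | Activation of fixed programs | Not optimized | Structure for two diseases |
| Teneketzis & Ho (1987) | Coupled sequential tests | Yes | Threshold equations |
| Chen & Goldberg (2018) | One stopping time | No | Approximation scheme |
| Cetin et al. (2025) | Sparse online packing | No | Approximation scheme |
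| This work | $N$ coupled sequential tests | Yes | Exact duality and approximation scheme |

## 3. Problem Formulation

### 3.1. The Program Design Problem

**Patients.** A patient is a point $\omega$ of a finite probability space $(\Omega,\mathbb P)$ with no null points. It specifies the risk profile, the course of $N$ diseases, and the result that each scheduled test would return. No independence or Markov property is assumed. Continuous quantities are recorded to finite precision, and none of our bounds depends on $|\Omega|$.

**Information.** At time $t\in\{0,\dots,T_0\}$, where $T_0\ge1$, program $n$ sees a history $H_{n,t}(\omega)$ that determines its earlier histories. Histories depend on $\omega$ alone, and not on the actions of other programs. Two cases are of particular interest.

- With *private results*, a program sees a common record, such as all risk scores and routine measurements, together with its own earlier test results.
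- With *shared results*, every program sees the results of all tests scheduled so far.

A *node* is a triple $v=(n,t,h)$ for which $\Omega_v=\{\omega:H_{n,t}(\omega)=h\}$ is nonempty.

**Policies.** A deterministic policy assigns one of the actions *continue*, *discharge* and *diagnose* to each node. Continuing is not allowed at time $T_0$. Let $\tau_n$ be the first time at which program $n$ does not continue. Set $t_n^*=\tau_n$ if it then diagnoses, and $t_n^*=\infty$ otherwise. A randomized policy is a mixture of deterministic ones.

**Benefits, Tests and Harms.** Each patient carries at most $m$ *items*, each with a weight $w_e\in[0,W]$. We take $m\ge N(T_0+1)$ and $W\ge1$. Items are of three kinds.

- A *benefit* has deadlines $D_n\in\{0,\dots,T_0,\infty\}$ for $n\in[N]$. It is charged, meaning lost, if $t_n^*>D_n$ for some $n$.
- There is one *test* $(n,t)$ for each $n$ and each $t<T_0$. It is charged if $\tau_n>t$.
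- A *harm* has cutoffs $C_n\in\{-1,0,\dots,T_0\}$ for $n\in[N]$. It is charged if $t_n^*\le C_n$ for some $n$.

Weights, deadlines and cutoffs may depend arbitrarily on $\omega$. The benefit weights of each patient sum to at most 1. A harm can represent overdiagnosis, a treatment cost, or the event of at least one false alarm across all programs.

**Objective.** The loss $L(\pi)$ is the expected total weight charged under $\pi$. There are also $R\ge0$ resources. The usage $G_r(\pi)$ of resource $r$ is defined in the same way, with its own weights in $[0,W]$ on tests and harms only. The problem is

$$
\mathrm{OPT}=\min_\pi\{L(\pi):G_r(\pi)\le1\text{ for all }r\in[R]\}.\tag{P}
$$

Discharging everyone at time 0 uses no resources. We write $L_0\le1$ for the loss of that policy.

### 3.2. Relation to the Joint and Referral Problems

In the model of Narter et al. (2025), disease $n$ has a latent state $\Theta_n$ and an adverse event time $T_n\ge1$. The time $T^*$ is the first event not preceded by its diagnosis. For each $s=0,\dots,T_0-1$, introduce a benefit of weight $1/T_0$ with $D_n=T_n-1$ if $T_n\le s$, and $D_n=\infty$ otherwise. This benefit is lost exactly when $T^*\le s$. Giving all other items weight zero in $L$, we obtain

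$$L(\pi)=1-\mathbb E[\min\{T_0,T^*\}]/T_0 .$$

Their budget $B$ is a resource that gives weight $c_n/B$ to test $(n,t)$ when a sample of cost $c_n$ is scheduled at $t<T_n$. Their false positive limit $\alpha_n$ is a resource that gives weight $\mathbb 1\{\Theta_n=0\}/\alpha_n$ to the harm of diagnosing $n$.

With private results, (P) contains all the referral policies of their Section 4, since not referring a patient is discharging at time 0. With shared results and a budget that covers all samples, (P) is their full joint problem in discrete time, with irrevocable diagnoses. When the budget binds, the two versions of (P) bracket the best fixed-schedule policy that pools only the results it has paid for.

## 4. The Optimal Unified Program

Define a network $\mathcal N$ with one vertex for each item $e$ of each patient $\omega$, of capacity $\mathbb P(\omega)w_e$. For every node $v=(n,t,h)$ and all $\omega,\omega'\in\Omega_v$, possibly equal, add arcs labeled $v$:

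- **(A1)** from each benefit of $\omega$ with $D_n=t$ to each harm of $\omega'$ with $C_n\ge t$;
- **(A2)** from each benefit of $\omega$ with $t<D_n<\infty$ to test $(n,t)$ of $\omega'$;
- **(A3)** from test $(n,t)$ of $\omega$ to each harm of $\omega'$ with $C_n\ge t$.

A *conflict* is a directed path from a benefit to a harm. It has one or two arcs, and they carry the same label because each test belongs to one node. A *cut* is a vertex set that meets every conflict. A *flow* assigns nonnegative amounts to conflicts without exceeding any vertex capacity.

**Theorem 4.1.** *The unconstrained minimum of $L$ equals the minimum capacity of a cut in $\mathcal N$, and hence the maximum value of a flow. Every cut gives an explicit deterministic policy whose loss is at most the capacity of the cut.*

To describe the decomposition, fix prices $\lambda\in\mathbb R_+^R$. The priced loss $L^\lambda=L+\sum_r\lambda_rG_r$ is again a loss of our form, with weights $w^\lambda_e$. An *attribution* $\beta$ gives each benefit and each harm of each patient shares $\beta_{e,n}\ge0$ with $\sum_n\beta_{e,n}=1$.

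Let $L_n^{\lambda,\beta}$ be the expected loss of program $n$ when it pays for its own tests, pays $\beta_{e,n}w_e^\lambda$ for a benefit if $t_n^*>D_n$, and pays $\beta_{e,n}w_e^\lambda$ for a harm if $t_n^*\le C_n$. This loss depends only on that program's rule $\pi_n$.

**Theorem 4.2.** *We have*

$$
\mathrm{OPT}=\max_{\lambda,\beta}\Big\{\sum_{n=1}^N\min_{\pi_n}L_n^{\lambda,\beta}(\pi_n)-\sum_{r=1}^R\lambda_r\Big\}.
$$

*For any maximizing $(\lambda,\beta)$, every optimal policy for (P) almost surely uses a minimizer of $L_n^{\lambda,\beta}$ for every disease $n$.*

If these minimizers are unique, running them side by side is optimal. Otherwise only the breaking of ties needs coordination. The shares of one disease depend on the other diseases, which agrees with the risk-dependent referral thresholds found by Narter et al.

Theorem 4.1 also gives a direct method whose cost depends on the sum of the sizes of the single-disease history trees, rather than their product.

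**Corollary 4.3.** *Suppose $R=0$ and there are $\nu$ nodes. From $O\big(m^2W^2\delta^{-2}(\nu+\log(1/\gamma))\big)$ independent simulated patients, one minimum cut computation gives a policy of loss at most $\mathrm{OPT}+\delta$ with probability at least $1-\gamma$.*

For long horizons or rich records, even one history tree is too large to list. We then assume a *simulator* that draws a patient, with its histories and items, either from $\mathbb P$ or from $\mathbb P(\cdot\mid\Omega_v)$ for a given node $v$. In the model of Narter et al., this only requires Bayes' rule for each disease. Simulator calls, random draws and arithmetic operations each count as one step.

The next lemma uses the small depth of the network. A *three-layer graph* is a finite directed graph with vertex classes $V_1,V_2,V_3$ in which every arc goes from a lower class to a higher one. A cut is a vertex set that meets every path from $V_1$ to $V_3$.

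**Lemma 4.4.** *Consider a three-layer graph with vertex set $V$, total degrees at most $\Delta$, where $\Delta\ge2$, and minimum cut size $\kappa$. For every integer $k\ge2$ there is a random cut $S$ with*

$$\mathbb E|S|\le\Big(1+\frac4{k-1}\Big)\kappa .$$

*Membership of a vertex in $S$ can be decided by exploring the graph from that vertex. The expected number of steps, summed over all vertices, is at most $\Delta^{O(k^2)}|V|$. The randomness consists of independent ranks attached to short paths and one uniform integer $\ell\in[k-1]$.*

Applying the lemma to a sparse random version of $\mathcal N$ gives our main algorithmic result.

**Theorem 4.5.** *Let $\varepsilon,\delta\in(0,1]$. There is a randomized policy $\hat\pi$ that uses only the simulator, takes*

$$\mathrm{poly}(R+1)\cdot(mW/\delta)^{O(1/\varepsilon^2)}$$

*steps per patient including all preparation, and has the following guarantee.*

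*(a) If $R=0$, then $L(\hat\pi)\le(1+\varepsilon)\mathrm{OPT}+\delta$.*

*(b) For any $R$, the policy is feasible for (P) and $L(\hat\pi)\le\mathrm{OPT}+\varepsilon L_0+\delta$.*

*Expectations include all of the policy's randomness.*

In the setting of Section 3.2, we have $m=O(NT_0)$, $R=N+1$ and $W=\max_n\max\{1,c_n/B,1/\alpha_n\}$. Part (b) then meets the budget and every false positive limit. Its shortfall in expected survival is at most $\delta T_0$ plus an $\varepsilon$ fraction of the years lost without screening.

Two features of the model cannot be dropped at this level of generality.

**Proposition 4.6.** *There is a constant $\delta_0>0$ for which approximating the optimal loss within $\delta_0$ is PSPACE-hard, even with $R=0$, $W=1$ and a polynomial-time simulator, after either of the following changes.*

*(a) Every program sees the results of those tests, and only those tests, that are actually performed.*

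*(b) A benefit may also be lost because a specified diagnosis is made by a specified time.*

## 5. A Worked Example

Take $N=2$ and $T_0=1$. With probability $1/2$ a patient has both diseases and carries one benefit of weight 1, with both deadlines equal to 1. Otherwise the patient is healthy, and each false diagnosis is a harm of weight 1. Each program has a perfect private test at time 0, of weight $c\le1/2$.

The benefit has capacity $1/2$, and each program can carry flow $c$. Hence $\mathrm{OPT}=\min\{1/2,2c\}$.

When $c=0.2$, no single program can improve on screening nobody, which has loss $0.5$, although the optimum is $0.4$. When $c=0.3$, giving each program full credit makes both of them test, for a loss of $0.6$, although the optimum is $0.5$. With shares of $1/2$, each program prefers testing exactly when $c<1/4$, which is the optimal decision.

## 6. Conclusion, Limitations, Future Research

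The joint design of referral, discharge and diagnosis under competing risks is a minimum cut problem. It separates exactly by disease, and it can be approximated in time polynomial in the number of diseases and the horizon.

We take test schedules as given. As in the budget of Narter et al. (2025), one program's costs are not halted by a preventable event from another disease. Proposition 4.6(a) uses dependent observations, so the complexity of their unrestricted joint problem with independent diseases and a binding budget is not settled here.

The exponent in Theorem 4.5 is too large for clinical use, and Theorem 4.2 and Corollary 4.3 are the more practical tools. The faster local matching algorithm of Cohen & Roghani (2026) suggests that the exponent may be reducible to $O(1/\varepsilon)$.

## A. Proofs of the Statements in Section 4

### A.1. Technical Results

Let $S$ be a set of items of patients, and let $v=(n,t,h)$ be a node. Define four sets of patients at $v$:

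- $A_v^1$: those with a benefit outside $S$ that has $D_n=t$;
- $A_v^2$: those with a benefit outside $S$ that has $t<D_n<\infty$;
- $A_v^3$: those with a test $(n,t)$ outside $S$;
- $A_v^4$: those with a harm outside $S$ that has $C_n\ge t$.

**Lemma A.1.** *Suppose that an item of a patient lies outside $S$ and is charged. Then at some node $v$ visited by the patient, one of the following holds:*

1. *the action is discharge and the patient is in $A_v^1\cup A_v^2$;*
2. *the action is continue and the patient is in $A_v^1\cup A_v^3$;*
3. *the action is diagnose and the patient is in $A_v^4$.*

*Proof.* If a benefit is charged, some program $n$ has not diagnosed by a finite deadline $D_n$. It either discharged at a time $t\le D_n$ or continued at time $D_n$, which gives case 1 or case 2. A charged test gives case 2, and a charged harm gives case 3. ∎

We also use three published results.

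**Fact A.2** (Hopcroft & Karp, 1973). Suppose a matching has no augmenting path with fewer than $2i-1$ edges. After augmenting along a maximal vertex-disjoint family of augmenting paths with $2i-1$ edges, it has no augmenting path with at most $2i-1$ edges.

**Fact A.3** (Dalirrooyfard et al., 2024, Theorem 4.10 of the arXiv version; see also Yoshida et al., 2009). Give the vertices of a finite graph independent uniform ranks. The procedure $\mathrm{Greedy}(u)$ calls itself on the neighbors of smaller rank, in increasing order. It rejects as soon as one of these calls accepts, and otherwise it accepts. The accepted vertices form a maximal independent set. Run the procedure once from every vertex, without caching. For each ordered pair of adjacent vertices, the expected total number of calls from the first to the second is at most 2. Hence a vertex $u$ receives at most $1+2\deg(u)$ calls in expectation.

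**Fact A.4** (Condon et al., 1997). There are constants $q$ and $\gamma>0$ with the following property. Consider a CNF formula with at most $q$ literals per clause. Its variables are set in a given order, each either by a fair coin or by a player who sees the earlier values. It is PSPACE-hard to approximate, within additive error $\gamma$, the minimum expected fraction of violated clauses.

### A.2. Proof of Theorem 4.1

*From a policy to a cut.* Fix a deterministic policy. Its charged vertices have total capacity $L(\pi)$, and we show that they form a cut. Consider a conflict labeled $v=(n,t,h)$ whose benefit belongs to $\omega$ and is not charged. Then $t_n^*(\omega)\le D_n<\infty$. Program $n$ acts identically on all of $\Omega_v$ through time $t$.

If the conflict is an arc of type (A1), then $t_n^*(\omega)\le t$. Every patient in $\Omega_v$ is therefore diagnosed by time $t$, and the harm is charged.

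Otherwise the conflict passes through a test. If that test is not charged, the program has stopped on $\Omega_v$ by time $t$. It stopped with a diagnosis, because $t_n^*(\omega)<\infty$. Again the harm is charged.

Thus every deterministic policy, and so every randomized one, has loss at least the minimum cut capacity.

*From a cut to a policy.* Given a cut $S$, act at node $v$ as follows.

> Diagnose if $A_v^1$ is nonempty, or if both $A_v^2$ and $A_v^3$ are nonempty. Otherwise, continue if $A_v^2$ is nonempty. Otherwise, discharge.

At time $T_0$ the set $A_v^2$ is empty, so the rule is admissible. When it discharges, $A_v^1$ and $A_v^2$ are empty. When it continues, $A_v^1$ and $A_v^3$ are empty. When it diagnoses, $A_v^4$ is empty, since otherwise (A1), or (A2) followed by (A3), would give a conflict that avoids $S$. By Lemma A.1, only vertices in $S$ are charged.

Equality with the maximum flow is the max-flow min-cut theorem for vertex capacities. ∎

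### A.3. Proof of Theorem 4.2

A benefit or harm is charged whenever some program pays a share of it, and its shares sum to 1. Hence every feasible $\pi$ and every $(\lambda,\beta)$ satisfy

$$
L(\pi)\ \ge\ L^\lambda(\pi)-\sum_r\lambda_r\ \ge\ \sum_nL_n^{\lambda,\beta}(\pi_n)-\sum_r\lambda_r\ \ge\ \sum_n\min L_n^{\lambda,\beta}-\sum_r\lambda_r .\tag{1}
$$

Problem (P) is a feasible finite linear program over mixtures of deterministic policies. By duality, some $\lambda\ge0$ satisfies $\mathrm{OPT}=\min L^\lambda-\sum_r\lambda_r$. By Theorem 4.1, the network for $L^\lambda$ has a flow $f$ of value $\min L^\lambda$. Let $f_n$ be its restriction to the conflicts whose label is a node of program $n$.

At each benefit or harm $e$, the flows $f_1,\dots,f_N$ together respect the capacity. We can therefore choose shares summing to 1 such that $f_n$ uses at most a fraction $\beta_{e,n}$ of that capacity. Then $f_n$ is a flow in the network of the single-program loss $L_n^{\lambda,\beta}$. By Theorem 4.1, its value is at most $\min L_n^{\lambda,\beta}$. Summing over $n$ gives

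$$\sum_n\min L_n^{\lambda,\beta}-\sum_r\lambda_r\ \ge\ \mathrm{OPT}.$$

Together with (1), this proves the identity. For an optimal $\pi$ and a maximizing $(\lambda,\beta)$, the last inequality in (1) is an equality. Each $\pi_n$ is therefore supported on minimizers. ∎

### A.4. Proof of Corollary 4.3

There are at most $3^\nu$ deterministic policies, and the weight charged to a patient lies in $[0,mW]$. By Hoeffding's inequality and a union bound, all empirical losses are within $\delta/2$ of their expectations with probability at least $1-\gamma$. Theorem 4.1, applied to the empirical distribution, gives an empirical minimizer. We let it discharge at unobserved nodes. Its true loss is at most $\mathrm{OPT}+\delta$. ∎

### A.5. Proof of Lemma 4.4

*The matching.* Split each $x\in V_2$ into two copies $x^{\rm in}$ and $x^{\rm out}$. Form a bipartite graph whose left side consists of $V_1$ and the out-copies, and whose right side consists of the in-copies and $V_3$. Each arc becomes an edge, entering $x$ at $x^{\rm in}$ and leaving it at $x^{\rm out}$. Add an *internal* edge $x^{\rm out}x^{\rm in}$ for every $x\in V_2$.

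Let $\mu_0$ be the matching of all internal edges. For $i=1,\dots,k$, form the graph whose vertices are the $\mu_{i-1}$-augmenting paths with $2i-1$ edges, two paths being adjacent if they intersect. Select a maximal independent set by Fact A.3, using fresh ranks, and augment along it to obtain $\mu_i$. By Fact A.2, $\mu=\mu_k$ has no augmenting path with at most $2k-1$ edges.

Augmentation keeps matched vertices matched, so all copies of $V_2$ are matched in $\mu$. Let $p$ be the number of matched vertices in $V_1$. Then $|\mu|=|V_2|+p$.

If the internal edge of $x$ is not in $\mu$, then $x^{\rm in}$ is matched into $V_1$ and $x^{\rm out}$ is matched into $V_3$. The non-internal edges of $\mu$ thus form $p$ vertex-disjoint paths from $V_1$ to $V_3$ in the original graph. Consequently,

$$
p\le\kappa,\qquad\text{and }\mu\text{ has at most }2p\text{ non-internal edges.}\tag{2}
$$

*The cut.* Orient the edges of $\mu$ from right to left, and all other edges from left to right. Let $\operatorname{dist}$ be the directed distance from the set of unmatched left vertices. Choose $\ell$ uniformly in $[k-1]$.

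Let $U$ consist of the left vertices at distance at most $2\ell-2$, together with those at distance $2\ell$ that are matched by an internal edge. Let $K$ consist of the left vertices outside $U$ and all neighbors of $U$. This is a vertex cover.

Let $S$ contain the vertices of $V_1\cup V_3$ that lie in $K$, and the vertices of $V_2$ with both copies in $K$. If a path from $V_1$ to $V_3$ has neither end in $K$, then it has a middle vertex, and both copies of that vertex lie in $K$. Hence $S$ is a cut. Since $K$ covers every internal edge, $|S|=|K|-|V_2|$.

*Its size.* Every unmatched left vertex is in $U$. Every neighbor of $U$ has distance at most $2\ell+1\le2k-1$, and so is matched. All vertices of $K$ are therefore matched. It follows that $|S|=p+b_\ell$, where $b_\ell$ is the number of edges of $\mu$ with both ends in $K$.

Consider such an edge $uy$, with $u$ on the left. Then $u\notin U$, the vertex $y$ is a neighbor of $U$, and $\operatorname{dist}(u)=\operatorname{dist}(y)+1$. This leaves two cases.

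- If $\operatorname{dist}(y)=2\ell-1$, the edge is non-internal, since otherwise $u\in U$.
- If $\operatorname{dist}(y)=2\ell+1$, then $y$ is joined by an edge outside $\mu$ to an out-copy whose internal edge is in $\mu$. Hence $y\in V_3$, and $uy$ is again non-internal.

So only non-internal edges are counted, each for at most two values of $\ell$. By (2), $\mathbb E|S|\le\kappa+4\kappa/(k-1)$.

*Local computation.* Each of the following is at most $\Delta^{O(k)}$: the size of a ball of radius $4k$, the number of paths with at most $2k$ edges that meet such a ball, and the degree in each graph of augmenting paths.

To find the $\mu_i$-mate of $u$, list the augmenting paths of phase $i$ through $u$ and run $\mathrm{Greedy}$ on each of them. Listing these paths, or listing the neighbors of a path, requires only the $\mu_{i-1}$-mates of vertices within distance $2k$. Find these recursively, without caching.

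Let $Z_i$ be the total number of steps when this is done once for every $u$. Condition on the ranks of the phases before $i$. This fixes the cost of every $\mu_{i-1}$-query. Each path is the start of a run at most $2k$ times, so by Fact A.3 it receives $\Delta^{O(k)}$ calls in expectation. Each vertex therefore receives $\Delta^{O(k)}$ queries about $\mu_{i-1}$ in expectation, and

$$\mathbb EZ_i\le\Delta^{O(k)}\big(\mathbb EZ_{i-1}+|V|\big).$$

Since $Z_0=O(|V|)$, we get $\mathbb EZ_k\le\Delta^{O(k^2)}|V|$. Membership of a vertex in $S$ is determined by $\ell$ and by the $\mu$-mates within distance $2k$ of the vertex or its copies. This costs one more factor $\Delta^{O(k)}$. ∎

### A.6. Proof of Theorem 4.5(a)

Set

$$
k=1+\lceil4/\varepsilon\rceil,\qquad \eta=\frac{\delta}{18m^2W},\qquad d=\lceil2/\eta^2\rceil,\qquad s=\lceil\eta^{-2}\ln(6/\eta)\rceil .
$$

We first analyze a rule that has access to a cohort of $M$ patients. We then let $M\to\infty$ and replace the cohort by simulator calls.

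**Step 1: A sparse network.** Draw $M$ independent patients. Keep each of their items independently with probability $w_e/W$. Let $J_v$ be the set of cohort members in $\Omega_v$. For each node $v$, draw independent uniform permutations $\sigma_{v,1},\dots,\sigma_{v,d}$ of $J_v$, and call the members $\sigma_{v,i}(j)$ the *successors* of $j$ at $v$.

The vertices of $\mathcal N_M$ are the kept items. For each $v$ and each $j\in J_v$, include the arcs (A1)–(A3) labeled $v$ from the kept items of $j$ to the kept items of its successors at $v$. Each patient lies in at most $m$ nodes and has at most $m$ items. Hence $\mathcal N_M$ is a three-layer graph with degrees at most $\Delta=2dm^2$.

By the first half of Section A.2, the kept items charged by an optimal deterministic policy form a cut of $\mathcal N_M$. Its expected size is $M\cdot\mathrm{OPT}/W$. The cut $S$ of Lemma 4.4 therefore satisfies

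$$
\mathbb E|S|/M\le(1+\varepsilon)\,\mathrm{OPT}/W.\tag{3}
$$

**Step 2: Expansion.** Call the permutations *expanding* if the following holds for every $v$: whenever $P,P'\subseteq J_v$ both have density at least $\eta$ in $J_v$, some member of $P$ has a successor at $v$ in $P'$.

For fixed $P$ and $P'$, one permutation maps all of $P$ outside $P'$ with probability at most $(1-\eta)^{\eta|J_v|}\le e^{-\eta^2|J_v|}$. Given the cohort, expansion therefore fails with probability at most $\sum_v(4e^{-2})^{|J_v|}$. There are finitely many nodes, and each $|J_v|\to\infty$ almost surely. The failure probability is thus $o(1)$ as $M\to\infty$.

Define $A_v^1,\dots,A_v^4\subseteq J_v$ as in Section A.1, counting only kept items outside $S$. Let $p_1,\dots,p_4$ be their densities in $J_v$. Under expansion,

$$
p_1\ge2\eta\quad\text{or}\quad\min\{p_2,p_3\}\ge2\eta\qquad\Longrightarrow\qquad p_4<\eta .\tag{4}
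$$

To see this, suppose $p_4\ge\eta$. In the first case, expansion gives an arc of type (A1) that avoids $S$.

In the second case, the members that are not successors of any member of $A_v^2$ have density below $\eta$. So do the members with no successor in $A_v^4$. Some member of $A_v^3$ lies in neither set, and its test is the middle vertex of a conflict that avoids $S$. Both cases contradict the fact that $S$ is a cut.

**Step 3: The decision rule.** At node $v$, sample $s$ members of $J_v$ uniformly with replacement. Use Lemma 4.4 to decide which of their kept items lie in $S$, and let $\hat p_1,\hat p_2,\hat p_3$ be the resulting empirical densities.

> Diagnose if $\hat p_1\ge3\eta$ or $\min\{\hat p_2,\hat p_3\}\ge3\eta$. Otherwise, continue if $\hat p_2\ge3\eta$. Otherwise, discharge.

If the computation exceeds $Q$ steps, where $Q$ is fixed below, abort and discharge. The rule never continues at time $T_0$, since $A_v^2$ is then empty.

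Apply the rule to a uniformly random cohort member $j_0$. For the analysis, compute a decision at the node of $j_0$ for every pair $(n,t)$, whether or not that node is reached.

For a fixed pair $(n,t)$, the sets $J_v$ partition the cohort. Given the network, the ranks and $\ell$, each sampled member is therefore marginally uniform on the cohort. By Lemma 4.4, one decision without the cap takes at most $sm\Delta^{O(k^2)}$ steps in expectation. Let $Q$ be this bound divided by $\eta$. Then

$$Q=(mW/\delta)^{O(1/\varepsilon^2)},$$

which does not depend on $M$. By Markov's inequality, a given decision aborts with probability at most $\eta$. By Hoeffding's inequality, its three uncapped estimates are all within $\eta$ of the true densities, except with probability at most $\eta$.

**Step 4: The loss.** Suppose that the permutations are expanding, no decision aborts, and all estimates are within $\eta$. Then:

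- discharging implies $p_1,p_2<4\eta$;
- continuing implies $p_1,p_3<4\eta$;
- diagnosing implies $p_4<\eta$, by (4).

Call $j_0$ *exceptional* if, at one of its nodes $v$, it belongs to a set $A_v^i$ of density below $4\eta$. For each pair $(n,t)$ this has probability at most $16\eta$, and there are at most $m$ pairs. If $j_0$ is not exceptional, Lemma A.1, applied to kept items, shows that all of its charged kept items lie in $S$.

Let $Y_M\le m$ be the number of charged kept items of $j_0$. Combining the failure probabilities with (3) gives

$$
\mathbb EY_M\le\frac{\mathbb E|S|}{M}+m\big(18\eta m+o(1)\big)\le\frac{(1+\varepsilon)\mathrm{OPT}+\delta}{W}+o(1).\tag{5}
$$

**Step 5: Removing the cohort.** The rule accesses the cohort in two ways. It samples a member of some $J_v$, or it evaluates some $\sigma_{v,i}$ or $\sigma_{v,i}^{-1}$ at a member it has already met. It uses the names of members only to test equality. Call a request *new* if it is a sample, or an evaluation not already recorded by an earlier request in either direction.

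Define $\hat\pi$ by running the same capped rule and answering each new request as follows. Create a fresh member from $\mathbb P(\cdot\mid\Omega_v)$ using the simulator, and keep its items independently with probabilities $w_e/W$. If the request was an evaluation, record the answer for both the permutation and its inverse. Draw ranks when they are first needed, and store them. Draw $\ell$ once for all programs.

Each decision of $\hat\pi$ depends only on its node, on $\ell$, and on fresh randomness. Hence $\hat\pi$ is an admissible randomized policy. Including bookkeeping, it takes $m\cdot\mathrm{poly}(Q)$ steps per patient.

In the cohort experiment there are at most $mQ$ requests. Given the cohort, $j_0$ and the earlier answers, the answer to a new request is uniform on $J_v$ with at most $mQ$ members removed. As $M\to\infty$, the probability that it is $j_0$, or a member already met, tends to zero. By the law of large numbers, the empirical law of patients and their kept items in each $J_v$ converges to the law used by $\hat\pi$.

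By induction over the boundedly many requests, the joint law of the patient $j_0$, its kept items and its decisions converges in total variation to the corresponding law under $\hat\pi$. In that limit, the kept items of the treated patient are independent of the decisions, given $\omega$. Therefore $\mathbb EY_M\to L(\hat\pi)/W$, and (5) completes the proof. ∎

### A.7. Proof of Theorem 4.5(b)

Assume $R\ge1$, since otherwise part (a) suffices. Let $\Lambda=\{\lambda\ge0:\sum_r\lambda_r\le1/\delta\}$. For $\lambda\in\Lambda$, the weights of $L^\lambda$ are at most $2W/\delta$, and $\min L^\lambda\le\mathrm{OPT}+\sum_r\lambda_r$. Part (a) thus gives a policy $\pi_\lambda$ with

$$
L(\pi_\lambda)+\big\langle\lambda,\,G(\pi_\lambda)-(1+\varepsilon)\mathbf 1\big\rangle\le(1+\varepsilon)\mathrm{OPT}+\delta .\tag{6}
$$

We learn the prices by online gradient ascent (Zinkevich, 2003). Put $\Gamma=2mW\sqrt R$, $\rho=\delta/\Gamma^2$ and $I=\lceil\Gamma^2/\delta^4\rceil$. Start from $\lambda^1=0$.

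In round $i\le I$, run $\pi_{\lambda^i}$ on a fresh simulated patient. Let $u^i$ be the realized resource usage minus $(1+\varepsilon)\mathbf 1$, so that $\|u^i\|_2\le\Gamma$. Let $\lambda^{i+1}$ be the Euclidean projection of $\lambda^i+\rho u^i$ onto $\Lambda$. Telescoping $\|\lambda^i-\lambda\|_2^2$ shows that every $\lambda\in\Lambda$ satisfies

$$
\frac1I\sum_{i=1}^I\langle\lambda-\lambda^i,u^i\rangle\le\frac{\|\lambda\|_2^2}{2\rho I}+\frac{\rho\Gamma^2}2\le\delta .
$$

Let $\bar\pi$ carry out this training and then apply $\pi_{\lambda^i}$ for a uniform $i\in[I]$. Taking expectations and using (6), we obtain, for every $\lambda\in\Lambda$,

$$
L(\bar\pi)+\big\langle\lambda,\,G(\bar\pi)-(1+\varepsilon)\mathbf 1\big\rangle\le(1+\varepsilon)\mathrm{OPT}+2\delta\le4 .
$$

The choice $\lambda=0$ bounds $L(\bar\pi)$. Placing weight $1/\delta$ on coordinate $r$ gives $G_r(\bar\pi)\le1+\varepsilon+4\delta$.

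Now follow $\bar\pi$ with probability $1/(1+\varepsilon+4\delta)$, and otherwise discharge from all programs at time 0. This policy is feasible. Since $\mathrm{OPT}\le L_0\le1$, its loss is at most

$$(1+\varepsilon)\mathrm{OPT}+2\delta+(\varepsilon+4\delta)L_0\le\mathrm{OPT}+2\varepsilon L_0+6\delta .$$

Replacing $(\varepsilon,\delta)$ by $(\varepsilon/2,\delta/6)$ proves the claim. ∎

### A.8. Proof of Proposition 4.6

Take an instance of Fact A.4 with variables $z_0,\dots,z_{T_0-1}$, with $p$ clauses, and with value $\phi$. We may assume that no clause repeats a variable. In both constructions, the common record at time $t$ shows the coin variables of index below $t$.

**(a)** Let $o_t$ be the number of occurrences of the player variable $z_t$. Put $O=\sum_to_t$ and $Z=p+O\le(q+1)p$.

For each of the two literals $y$ of a player variable $z_t$, introduce a program. Its test at time $t$ has weight $o_t/(2Z)$ and reveals an independent fair bit $K_y$ at time $t+1$. All other tests are free and uninformative. We say that $y$ is *bought* if this test is performed.

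One further disease has an independent fair state $\Theta$. Missing it at the deadline $T_0$ costs 1, and so does diagnosing it falsely.

At time $T_0$ the record shows an independent random set of literals. Each clause is chosen with probability $1/Z$, and each pair $\{z_t,\neg z_t\}$ of player literals with probability $o_t/Z$. The record also shows $\Theta\oplus K_y$ for every player literal $y$ in the set. It shows $\Theta$ itself if the set contains a true coin literal. Given any history, the unseen bits are uniform subject to explicit linear equations, so conditional simulation takes polynomial time.

If the set contains a bought literal or a true coin literal, then $\Theta$ is known at time $T_0$. Otherwise $\Theta$ is still uniform, and any decision costs $1/2$ in expectation. Given the coins and the purchases, the best expected loss is therefore

$$
\frac1{2Z}\Big(O+\sum_{t:\text{ both literals bought}}o_t+\#\{\text{clauses with no bought literal and no true coin literal}\}\Big).
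$$

Set $z_t$ to true exactly when its positive literal is bought. This is a valid randomized strategy for the player, and the last two terms in the parentheses are together at least the number of clauses it violates. Conversely, any strategy can be followed by buying exactly its true literals. The optimal loss is thus $(O+p\phi)/(2Z)$. An additive error of $\gamma/(2q+2)$ determines $\phi$ within $\gamma$.

**(b)** Introduce one program for each player variable $z_t$, with free and uninformative tests. Interpret $z_t$ as true if that program diagnoses by time $t$. Every policy then defines a strategy, and every strategy arises in this way.

The patient carries a hidden uniform clause and a hidden uniform index $i\in[q]$. There is one benefit, which is retained exactly when the $i$th literal is the first true literal of the clause. Its weight is zero if the clause is too short or the coin values make this impossible. Otherwise its weight is 1.

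The remaining condition is a conjunction of requirements on player variables. A requirement that $z_t$ be true is a deadline. A requirement that it be false is a fatal diagnosis, as permitted in (b). Conditional simulation only requires drawing the unseen coins, the clause and the index.

Let $w_0$ be the probability that the weight is 1, which is computable in polynomial time. Every satisfied clause has exactly one first true literal, so the optimal loss is $w_0-(1-\phi)/q$. The constant $\delta_0=\gamma/(2q+2)$ therefore works for both parts. ∎
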